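# A SHORT PROOF OF THE GENERALIZED GRADIENT FORMULA FOR INTEGRAL FUNCTIONALS ON BANACH M-SPACES AND KÖTHE–BOCHNER SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a complete $\sigma$-finite measure on $\Omega$, let $E$ be a separable Banach space, and let $g\colon\Omega\times E\to\mathbb R$ be a Carathéodory function, locally Lipschitz in its second variable. Nguyêñ and Pączka studied $G(x)=\int_\Omega g(s,x(s))\,d\mu(s)$ on non-solid Banach $M$-spaces and on Köthe–Bochner spaces. Assuming that $G$ is finite at one point and that $g$ satisfies one of several majorant conditions, they proved that $G$ is Lipschitz on balls and that every element of $\partial_CG(x)$ is represented by a measurable selection of $\partial_Cg(\cdot,x(\cdot))$ from the associate space. The two sets coincide when $g$ is regular along $x$. We give one short proof of all these theorems. Each majorant condition yields an $L^1$ bound for the Clarke derivatives of $g$, uniform on balls. Gluing difference quotients turns this bound into an integrable majorant, and the Radon–Nikodym theorem supplies the selection.

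*2020 Mathematics Subject Classification*: Primary 49J52; Secondary 46E30, 47H30.

*Key words and phrases*: Clarke's generalized gradient, integral functional, Banach $M$-space, Köthe–Bochner space.

## Introduction

Our aim is to give a short proof of the main results of H. T. Nguyêñ and D. Pączka [14, Theorems 3.2–3.3, Remark 3.4, Theorems 4.2–4.5]. These results extend the $L^p$ theorem of Aubin and Clarke ([2], [5, Theorem 2.7.5]) and the Orlicz space theorem of Płuciennik, Tian and Wang [15]. We derive them from Theorem 3.1 below, which assumes three elementary properties of the space and one integral bound for the integrand.

As in Clarke's proof, there are two tasks: to justify Fatou's lemma for difference quotients, and to represent a subgradient by a function. In [14] the first is handled by a measurable version of Lebourg's mean value theorem and a domination hypothesis, the $U$-property. In the non-solid case this hypothesis is verified through the theory of infra-semi-units and a parametric Carathéodory theorem. The second task is handled by Levin's description of the subdifferential of a convex integral functional.

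We use none of these tools. If the step length may depend on $s$, then the largest of finitely many difference quotients is itself a single difference quotient. An $L^1$ bound for single quotients therefore gives an integrable majorant for a whole sequence. A subgradient $\gamma$ is then represented by taking the densities of the measures $A\mapsto\gamma(1_Av)$. The argument is the same for solid and non-solid spaces, and it removes the $U$-property and the joint measurability of $\partial_Cg$ from the hypotheses.

Both devices have a history. The gluing argument is the one by which a bounded decomposable subset of $L^1$ is shown to have an integrable majorant; see Hiai and Umegaki [12]. Densities of this kind appear in Hiai's work on additive functionals [11]. Giner [7, 8], Giner and Penot [9] and Evgeniev [6] obtain subdifferential formulas on Lebesgue spaces, including for non-Lipschitz functionals, which we do not consider. Closest in method is [6, Lemma 2.2 and Proposition 2.6], which builds on Giner's work and uses gluing and such densities to compute tangent cones to epigraphs in abstract function spaces. What is added here is the gluing of step lengths together with base points, and the resulting direct proof in the generality of [14].

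Section 1 fixes the terminology and Section 2 contains two lemmas. Section 3 proves the general theorem and treats non-solid spaces. Section 4 treats Köthe–Bochner spaces. The Orlicz space corollaries in [14, Sections 5–6] consist in checking the hypotheses of these theorems, and we do not repeat them.

## 1. Terminology and standard facts

Throughout, $(\Omega,\mathfrak A,\mu)$ is a complete $\sigma$-finite measure space, $E$ is a separable real Banach space, and $E_0$ is a countable dense subset of $E$. A function $\zeta\colon\Omega\to E^*$ is *measurable* if $\langle\zeta(\cdot),e\rangle$ is measurable for every $e\in E$. Since $E$ is separable, this is the same as Borel measurability for the weak\* topology.

Let $X$ be a normed space contained in the space $L^0(\Omega,E)$ of classes of measurable functions. We use three properties.

- **(X1)** If $x\in X$ and $\theta\colon\Omega\to[0,1]$ is measurable, then $\theta x\in X$ and $\|\theta x\|_X\le\|x\|_X$.
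- **(X2)** Every sequence tending to $0$ in $X$ has a subsequence tending to $0$ a.e.
- **(X3)** There is a countable set $D\subset X$ such that $D(s):=\{d(s):d\in D\}$ is dense in $E$ for a.a. $s$.

A space with (X1) is an *$M_+$-space*. It is an *$M$-space* if (X1) holds for all measurable $\theta\colon\Omega\to[-1,1]$. The *associate space* $X'$ consists of the measurable $\zeta\colon\Omega\to E^*$ with $\langle\zeta,v\rangle\in L^1$ for all $v\in X$. We identify $\zeta$ with the functional $v\mapsto\int\langle\zeta,v\rangle\,d\mu$ and give it the norm of this functional. For a multifunction $H$ on $\Omega\times E$, we write $N_H(x)$ for the set of measurable selections of $H(\cdot,x(\cdot))$.

For $E=\mathbb R^m$, the *vector support* $\operatorname{vsupp}X(s)$ is the closure of $D(s)$, where the countable set $D\subset X$ is chosen so that every $x\in X$ takes its values in this closure a.e. The spaces studied in [14] are the following.

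- **(M$_m$)** $X\subset L^0(\Omega,\mathbb R^m)$ is a Banach $M$-space with $\operatorname{vsupp}X(s)=\mathbb R^m$ a.e. Other vector supports are treated in Remark 3.4.
- **(M$_\infty$)** $X$ is a Banach $M_+$-space, and $\alpha L^\infty(\Omega,E)\subset X\subset\beta L^1(\Omega,E)$ continuously for some measurable $\alpha,\beta\colon\Omega\to(0,\infty)$.
- **(KB)** $X=K(E)$ is normed by $\|x\|_X=\big\|\,\|x(\cdot)\|_E\big\|_K$, where $K\subset L^0(\Omega,\mathbb R)$ is a Köthe space (Banach ideal space) with support $\Omega$. Such a $K$ contains a strictly positive function $\alpha$ [16, Theorem 2.2.6].

For a locally Lipschitz function $f$ on a normed space, put
$$
f^\circ(u;w)=\limsup_{u'\to u,\ \lambda\downarrow0}\frac{f(u'+\lambda w)-f(u')}{\lambda},\qquad
\partial_Cf(u)=\{\xi:\langle\xi,\cdot\rangle\le f^\circ(u;\cdot)\},
$$
where $\xi$ ranges over the dual space. The function $f$ is *regular* at $u$ if the one-sided derivative $f'(u;w)$ exists and equals $f^\circ(u;w)$ for all $w$. By [5, Propositions 2.1.1–2.1.2], $f^\circ(u;\cdot)$ is continuous and sublinear, and
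$$
\hat f(u;w):=\max\{f^\circ(u;w),f^\circ(u;-w)\}=\max_{\xi\in\partial_Cf(u)}|\langle\xi,w\rangle|\le\ell\|w\|, \tag{1.1}
$$
where $\ell$ is a Lipschitz constant of $f$ near $u$. The function $t\mapsto f(u+tw)$ is Lipschitz on $[0,1]$, and its derivative, where it exists, has modulus at most $\hat f(u+tw;w)$. Hence
$$
|f(u+w)-f(u)|\le\int_0^1\hat f(u+tw;w)\,dt. \tag{1.2}
$$

**Standing assumptions.** The function $g\colon\Omega\times E\to\mathbb R$ is measurable in $s$ and, after a change on a null set, locally Lipschitz in $u$ for every $s$. For some $x_*\in X$ the function $g(\cdot,x_*(\cdot))$ is integrable.

The symbols $g^\circ$, $\hat g$ and $\partial_Cg$ refer to the second variable. For measurable $y,v$ we abbreviate the functions $g(s,y(s))$, $g^\circ(s,y(s);v(s))$ and $\hat g(s,y(s);v(s))$ to $g(y)$, $g^\circ(y;v)$ and $\hat g(y;v)$. We put $G(x)=\int g(x)\,d\mu$.

The functions $g^\circ$ and $\hat g$ are jointly measurable in $(s,u,w)$. Indeed, by continuity, the upper limit defining $g^\circ$ may be taken over $u'=u+e$ with $e\in E_0$ and over rational $\lambda$.

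## 2. Two auxiliary lemmas

The first lemma is known; for (M$_m$), compare [13, Theorem 2.1]. We include a proof so that nothing depends on the structure theory of $M$-spaces.

**LEMMA 2.1.** *Each of* (M$_m$), (M$_\infty$), (KB) *implies* (X1)–(X3).

*Proof.* Property (X1) is clear. Property (X3) is assumed in (M$_m$), and in the other two cases we take $D=\alpha E_0$. Under (M$_\infty$), property (X2) follows from the embedding into $\beta L^1$. Under (KB), it follows from the case (M$_1$) applied to $K$.

It remains to prove (X2) under (M$_m$). Up to a null set, $\Omega$ is a countable union of sets $A$ of finite measure, on each of which some $d_1,\dots,d_m\in D$ form a matrix with bounded inverse. Expanding in this basis gives $1_Au\in X$ and $\|1_Au\|_X\le c_A\|u\|_\infty$ for all bounded measurable $u$. Let $\|x_k\|_X\to0$. By a diagonal argument, it suffices to show that $x_k\to0$ in measure on each $A$.

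Fix a coordinate $i$ and put $u_k=1_A\operatorname{sgn}(x_k^i)\,x_k/(1+|x_k|)$. Then $|u_k|\le1$ and $\|u_k\|_X\to0$. Let $u$ be the weak limit in $L^2(A,\mathbb R^m)$ of a subsequence. Mazur's theorem gives convex combinations $w_n$ of its tails with $w_n\to u$ a.e., and $\|w_n\|_X\to0$. If the convergence is uniform on a measurable set $B\subset A$, then
$$
\|1_Bu\|_X\le c_A\|1_B(u-w_n)\|_\infty+\|w_n\|_X\to0 .
$$
So $u=0$ by Egorov's theorem. Thus $u_k\to0$ weakly, and in particular $\int_A|x_k^i|/(1+|x_k|)\,d\mu\to0$. Summing over $i$ gives convergence in measure. ∎

**LEMMA 2.2.** *Let $X$ satisfy* (X1) *and* (X3), *and let $x\in X$ be such that $\hat g(x;v)\in L^1$ for all $v\in X$. If a linear functional $\gamma$ on $X$ satisfies $\gamma(v)\le\int g^\circ(x;v)\,d\mu$ for all $v$, then $\gamma$ is represented by some $\zeta\in N_{\partial_Cg}(x)\cap X'$.*

*Proof.* For $v\in X$, the set function $A\mapsto\gamma(1_Av)$ is finitely additive, and
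$$
\gamma(1_Av)\le\int_Ag^\circ(x;v)\,d\mu,\qquad |\gamma(1_Av)|\le\int_A\hat g(x;v)\,d\mu .
$$
By the second inequality it is countably additive and absolutely continuous. Let $Tv\in L^1$ be its Radon–Nikodym density. Then $T$ is linear, $\gamma(v)=\int Tv\,d\mu$, and for each $v$
$$
Tv\le g^\circ(x;v),\qquad |Tv(s)|\le\ell(s)\|v(s)\|_E\quad\text{a.e.}, \tag{2.1}
$$
where $\ell(s)$ is a Lipschitz constant of $g(s,\cdot)$ near $x(s)$.

Replace $D$ by its rational span. For $s$ outside one null set, $D(s)$ is dense, the maps $d\mapsto d(s)$ and $d\mapsto Td(s)$ are $\mathbb Q$-linear on $D$, and (2.1) holds at $s$ for all $d\in D$. Hence $d(s)\mapsto Td(s)$ is well defined and extends by continuity to a functional $\zeta(s)\in E^*$. It satisfies $\zeta(s)\le g^\circ(s,x(s);\cdot)$, that is, $\zeta(s)\in\partial_Cg(s,x(s))$. The function $\zeta$ is measurable because, by density,
$$
\langle\zeta(s),e\rangle=\inf_{d\in D}\big[Td(s)+g^\circ(s,x(s);e-d(s))\big]\qquad(e\in E).
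$$

Finally, fix $v\in X$. Applying (2.1) to $v-d$, we get, for a.a. $s$ and all $d\in D$,
$$
|Tv(s)-\langle\zeta(s),d(s)\rangle|\le\ell(s)\|v(s)-d(s)\|_E .
$$
Letting $d(s)\to v(s)$ gives $Tv=\langle\zeta,v\rangle$ a.e. So $\zeta\in X'$ and $\zeta$ represents $\gamma$. ∎

## 3. Integral functionals on $M_+$-spaces and $M$-spaces

We use the following condition.

- **(L)** For every $R>0$ there is $C_R<\infty$ such that $\int\hat g(y;v)\,d\mu\le C_R\|v\|_X$ whenever $y,v\in X$ and $\|y\|_X\le R$.

**THEOREM 3.1.** *Let $X$ satisfy* (X1)–(X3) *and let $g$ satisfy* (L). *Then $G$ is finite and Lipschitz on each ball of $X$, and for every $x\in X$*
$$
\partial_CG(x)\subset N_{\partial_Cg}(x)\subset X'. \tag{3.1}
$$
*If $g(s,\cdot)$ is regular at $x(s)$ for a.a. $s$, then $G$ is regular at $x$ and $\partial_CG(x)=N_{\partial_Cg}(x)$.*

*Proof. Step 3.1: one quotient.* Fix $v\in X$. For $y\in X$ and a measurable *function* $\tau\colon\Omega\to(0,1]$, put
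$$
Q(y,\tau)=\frac{g(y+\tau v)-g(y)}{\tau}.
$$
By (1.2), $|Q(y,\tau)|\le\int_0^1\hat g(y+t\tau v;v)\,dt$. By (X1), $\|y+t\tau v\|_X\le\|y\|_X+\|v\|_X$. So Tonelli's theorem and (L) give
$$
\int|Q(y,\tau)|\,d\mu\le C_R\|v\|_X\qquad\text{if }\ \|y\|_X+\|v\|_X\le R. \tag{3.2}
$$
Take $\tau=1$. Since $g(x_*)\in L^1$ and $v$ is arbitrary, $G$ is finite everywhere. It is Lipschitz with constant $C_{3r}$ on the ball $\|x\|_X\le r$.

*Step 3.2: a sequence of quotients.* Let $\lambda_k\in(0,1]$ and $\sum_k\|y_k-x\|_X<\infty$, and put $Q_k=Q(y_k,\lambda_k)$. We claim that
$$
\sup_k|Q_k|\in L^1. \tag{3.3}
$$
Given $n$, partition $\Omega$ into measurable sets $A_1,\dots,A_n$ such that $|Q_k|=\max_{j\le n}|Q_j|$ on $A_k$. Put
$$
z=x+\sum_{k\le n}1_{A_k}(y_k-x),\qquad\tau=\sum_{k\le n}\lambda_k1_{A_k}.
$$
Then $\max_{j\le n}|Q_j|=|Q(z,\tau)|$. By (X1),
$$
\|z\|_X+\|v\|_X\le R:=\|x\|_X+\|v\|_X+\sum_{k=1}^\infty\|y_k-x\|_X .
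$$
As $R$ does not depend on $n$, (3.2) and monotone convergence prove (3.3).

*Step 3.3: the inclusions.* Choose $y_k\to x$ and $\lambda_k\downarrow0$ with $\int Q_k\,d\mu\to G^\circ(x;v)$. Passing to a subsequence and using (X2), we may assume that Step 3.2 applies and that $y_k\to x$ a.e. By Fatou's lemma,
$$
G^\circ(x;v)\le\int\limsup_kQ_k\,d\mu\le\int g^\circ(x;v)\,d\mu. \tag{3.4}
$$
Lemma 2.2 now gives the first inclusion in (3.1). If $\zeta\in N_{\partial_Cg}(x)$, then $|\langle\zeta,v\rangle|\le\hat g(x;v)$. So by (L), $\zeta$ belongs to $X'$ and defines a bounded functional.

*Step 3.4: the regular case.* Apply (3.3) with $y_k=x$ and an arbitrary sequence $\lambda_k\downarrow0$. By dominated convergence, $G'(x;v)$ exists and equals $\int g^\circ(x;v)\,d\mu$. Since $G'(x;v)\le G^\circ(x;v)$, inequality (3.4) is an equality and $G$ is regular at $x$. Every $\zeta\in N_{\partial_Cg}(x)$ then satisfies $\int\langle\zeta,v\rangle\,d\mu\le G^\circ(x;v)$ for all $v$, so $\zeta\in\partial_CG(x)$. ∎

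By Lemma 2.1, all that remains is to check (L) under the hypotheses of [14]. Below, $\operatorname{Cp}(\mathbb R^m)$ is the family of nonempty compact subsets of $\mathbb R^m$, and $\overline{\operatorname{bco}}$ is the closed balanced convex hull. A multifunction $\Gamma$ is measurable if $\{s:\Gamma(s)\cap C\ne\emptyset\}\in\mathfrak A$ for all Borel sets $C$. For closed values this is equivalent to measurability of the graph, because $\mu$ is complete [4, Theorem III.30].

We need the measurable maximum theorem [1, Theorem 18.19]: *if $\Gamma\colon\Omega\to\operatorname{Cp}(\mathbb R^m)$ is measurable and $\varphi\colon\Omega\times\mathbb R^m\to\mathbb R$ is a Carathéodory function, then some measurable selection of $\Gamma$ maximizes $\varphi(s,\cdot)$ over $\Gamma(s)$ for every $s$.*

**THEOREM 3.2.** *Let $X$ satisfy* (M$_m$). *Suppose that for every $R>0$ there is $H_R\colon\Omega\times\mathbb R^m\to\operatorname{Cp}(\mathbb R^m)$ with the following properties.*

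- **(H1)** *$N_{H_R}$ maps the ball $\|y\|_X\le R$ into a bounded subset of $X'$.*
- **(H2)** *If $\|y\|_X\le R$, then $\partial_Cg(s,y(s))\subset\overline{\operatorname{bco}}\,H_R(s,[-1,1]y(s))$ a.e.*
- **(H3)** *For every measurable $\mathbf b\colon\Omega\to\operatorname{Cp}(\mathbb R^m)$, the multifunction $H_R(\cdot,\mathbf b(\cdot))$ is measurable and a.e. compact-valued. Each of its measurable selections lies in $N_{H_R}(z)$ for some measurable selection $z$ of $\mathbf b$ (the Filippov property).*

*Then* (L) *and the conclusions of Theorem 3.1 hold.*

These are conditions (N5)–(N6) of [14, Theorem 3.3], and [14, Theorem 3.2] is the case $H_R=H$. The joint measurability condition (N1) of those theorems is not needed.

*Proof.* Let $\|y\|_X\le R$ and $v\in X$. Choose a measurable selection $\xi$ of $H_R(s,[-1,1]y(s))$ that maximizes $|\langle\cdot,v(s)\rangle|$. Passing to the closed balanced convex hull does not increase this maximum. Hence $\hat g(y;v)\le|\langle\xi,v\rangle|$ a.e., by (1.1) and (H2).

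By (H3), $\xi\in N_{H_R}(\theta y)$ for some measurable $\theta\colon\Omega\to[-1,1]$, and $\|\theta y\|_X\le R$. With $\sigma=\operatorname{sgn}\langle\xi,v\rangle$ we obtain
$$
\int\hat g(y;v)\,d\mu\le\int\langle\xi,\sigma v\rangle\,d\mu\le\|\xi\|_{X'}\|v\|_X .
$$
Now (H1) gives (L). ∎

The next theorem is not needed for Theorem 3.2 or for Section 4. It recovers [14, Lemma 3.1], and with it the case (M$_\infty$), without (N1) and without parts 1) and 2) of (N2).

**THEOREM 3.3.** *Let $X$ satisfy* (X1)–(X3). *If $N_{\partial_Cg}$ maps each ball of $X$ into a bounded subset of $X'$, then* (L) *and the conclusions of Theorem 3.1 hold.*

*Proof.* Given $y,v\in X$, we find $\xi\in N_{\partial_Cg}(y)$ with $\langle\xi,v\rangle=g^\circ(y;v)$. We use iterated directional derivatives, as in the proof of the max formula in [3, Section 3.1]. Fix $s$, put $e_1=v(s)$, and let $e_2,e_3,\dots$ run through $E_0$. Define
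$$
p_0=g^\circ(s,y(s);\cdot),\qquad p_n(w)=p_{n-1}'(e_n;w)=\inf_{j\ge1}\big[p_{n-1}(w+je_n)-jp_{n-1}(e_n)\big].
$$
Each $p_n$ is sublinear, $p_n\le p_{n-1}$, and $p_n(\pm e_n)=\pm p_{n-1}(e_n)$. Since $p_n(w)\ge-p_0(-w)$, the limit $\xi(s)=\lim_np_n$ is finite. It is sublinear and at most $p_0$, hence continuous. It is odd on $E_0$, hence linear. The inequalities $\langle\xi(s),\pm e_1\rangle\le\pm p_0(e_1)$ give the required equality. Only countable operations were used, so $\xi$ is measurable.

With $A=\{g^\circ(y;v)>0\}$ we get
$$
\int g^\circ(y;v)^+\,d\mu=\int\langle\xi,1_Av\rangle\,d\mu\le\|\xi\|_{X'}\|v\|_X .
$$
Adding the corresponding estimate for $-v$ gives (L). ∎

**REMARK 3.4.** Let $X\subset L^0(\Omega,\mathbb R^m)$ be a Banach $M$-space with arbitrary vector support $V(s)$, which is a.e. a linear subspace. Let $g_X(s,\cdot)$ be the restriction of $g(s,\cdot)$ to $V(s)$. Identify $V(s)^*$ with $V(s)$, and require the elements of $X'$ to take values in $V(s)$. Then Theorems 3.2 and 3.3 hold with $g_X$ in place of $g$, as in [14, Remark 3.4].

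To see this, let $P(s)$ be the orthogonal projection onto $V(s)$. It is measurable, by the Gram–Schmidt process applied to $D(s)$. Put
$$
\tilde X=X\oplus\{w\in L^\infty(\Omega,\mathbb R^m):Pw=0\},\qquad\tilde g(s,u)=g(s,P(s)u),
$$
with norm $\|x\|_X+\|w\|_\infty$. Then $\tilde X$ satisfies (M$_m$), with the countable set $D+(I-P)\mathbb Q^m$. Moreover,
$$
\tilde g^\circ(s,u;w)=g_X^\circ(s,P(s)u;P(s)w),\qquad\partial_C\tilde g(s,u)=\partial_Cg_X(s,P(s)u).
$$
The verification of (L) in Theorem 3.2 does not use full support. It gives (L) for $(X,g_X)$, and hence for $(\tilde X,\tilde g)$. The hypothesis of Theorem 3.3 passes directly to $(\tilde X,\tilde g)$. In both cases Theorem 3.1 applies to $\tilde G=G\circ P$. Since $\tilde G^\circ(x;v)=G^\circ(x;Pv)$ for $x\in X$, its conclusions restrict to those for $G$.

## 4. Integral functionals on Köthe–Bochner spaces

**THEOREM 4.1.** *Let $X=K(E)$ satisfy* (KB). *Suppose that for every $R>0$ there is $h_R\colon\Omega\times[0,\infty)\to[0,\infty)$ such that $a\mapsto h_R(\cdot,a(\cdot))$ maps $\{a\in K:a\ge0,\ \|a\|_K\le R\}$ into a bounded subset of $K'$. Suppose also that one of the following conditions holds for all $R$.*

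1. *If $\|y\|_X\le R$, then for a.a. $s$ every $\xi\in\partial_Cg(s,y(s))$ satisfies $\|\xi\|_{E^*}\le h_R(s,\|y(s)\|_E)$.*
2. *The function $h_R(s,\cdot)$ is nondecreasing for a.a. $s$, and if $\|y\|_X,\|z\|_X\le R$, then*
$$
|g(y)-g(z)|\le h_R(\cdot,\|y\|_E+\|z\|_E)\,\|y-z\|_E\quad\text{a.e.}
$$

*Then* (L) *and the conclusions of Theorem 3.1 hold. Moreover, $\|\zeta(\cdot)\|_{E^*}\in K'$ for all $x\in X$ and $\zeta\in N_{\partial_Cg}(x)$.*

Case 1 contains [14, Lemma 4.1 and Theorems 4.2–4.3], without the $U$-property or the monotonicity assumed there. Case 2 contains [14, Theorems 4.4–4.5].

*Proof.* Let $\|y\|_X\le R$. It suffices to find $k\in K'$, with norm bounded in terms of $R$ alone, such that for a.a. $s$ all elements of $\partial_Cg(s,y(s))$ have norm at most $k(s)$. Indeed, (1.1) then gives
$$
\int\hat g(y;v)\,d\mu\le\int k\,\|v\|_E\,d\mu\le\|k\|_{K'}\|v\|_X .
$$

In case 1, take $k=h_R(\cdot,\|y\|_E)$.

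In case 2, choose a strictly positive $\alpha\in K$ with $\|\alpha\|_K\le1$. Put $\rho=2R+2$ and $a=2\|y\|_E+2\alpha$, so that $\|a\|_K\le\rho$, and take $k=h_\rho(\cdot,a)$. Apply the hypothesis, with radius $\rho$, to the countably many pairs $y+\alpha e$, $y+\alpha e'$, where $e,e'\in E_0$ have norm less than $1$. By monotonicity of $h_\rho$ and continuity of $g$, for a.a. $s$ the function $g(s,\cdot)$ is $k(s)$-Lipschitz on the open ball with centre $y(s)$ and radius $\alpha(s)$. By (1.1), $k$ has the required property. ∎
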